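# Outliers and the Breakdown of $\ell_1$ Packing of Band and Block-Tridiagonal Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse symmetric matrix can be packed around its diagonal by minimizing the $\ell_1$-norm of its row half-widths. Kos, Podgórski and Wu proposed this criterion as a robust alternative to bandwidth minimization. We ask how many outlying entries its exact minimizers withstand. For a full $d\times d$ band matrix of half-bandwidth $\lambda$, we show that the minimizers are exactly the band orderings, as these authors conjectured. If outliers are added in fewer than $\lambda$ rows, every minimizer stays within $O(\lambda^4)$ positions of the true order or its reversal, whatever the value of $d$. Outliers in $\lambda+1$ rows can force an error that, for fixed $\lambda$, grows linearly in $d$.

Our main result concerns uniformly random outliers, $m$ on average, added to a band or block-tridiagonal matrix of half-bandwidth or block size $\lambda$. We assume $\lambda\to\infty$ and $\lambda,m=o(d)$, and we allow random thinning at a constant rate if $\lambda/\log d\to\infty$. If $m/\lambda^2\to0$, then with high probability every minimizer puts every row within $o(d)$ of its true position, up to reversal. If $m/\lambda^2\to\infty$, then with high probability every minimizer is quasirandom: it spreads each macroscopic segment of the true order uniformly over all positions.

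## 1. Introduction

The cost of factorizing a sparse positive definite matrix depends on the order of its rows. A common first step is to move the nonzero entries towards the diagonal by minimizing a layout criterion, such as the bandwidth or the profile [2]. Bandwidth depends only on the worst row, so one stray entry can change the optimal order completely.

Kos, Podgórski and Wu [1] instead add up the half-widths of all rows. They use this $\ell_1$ criterion to uncover hidden band and block-tridiagonal structure before a dyadic factorization. Their simulations suggest that it resists entries far from the diagonal, but their optimality theorems cover only full band matrices without such entries. This raises a question: *how many outliers does it take to destroy the order selected by the $\ell_1$ criterion, and what is left of that order afterwards?*

Earlier work concerns other criteria or other estimators. Laurent and Seminaroti [3] show that the true order of a noiseless Robinson matrix minimizes a large class of sums over entries. The closest result that we know is due to Recanati et al. [4, Proposition 2.2]. It states that the true order of a full band matrix minimizes a 2-sum, truncated at the half-bandwidth $\lambda$, when there are at most $d-\lambda-1$ outlying nonzeros. Higham [5] tested reordering methods numerically on lattices with random shortcuts, and recovery by specially designed estimators is studied in [6–8]. These works do not locate the point at which the minimizer of a packing criterion fails.

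We make three contributions.

1. We determine all optimal permutations of a full band matrix, which settles a conjecture in [1].
2. For full band matrices with fixed $\lambda$, we show that the least number of contaminated rows that can cause an error unbounded in $d$ is $\lambda$ or $\lambda+1$.
3. For band and block-tridiagonal matrices with $m$ random outliers, where $\lambda\to\infty$ and $\lambda,m=o(d)$, we prove a transition at the scale $m=\lambda^2$. Well below it, the order is recovered up to $o(d)$. Well above it, the optimal order is quasirandom. Thinned patterns are covered when $\lambda/\log d\to\infty$.

The $\ell_1$ criterion is thus more robust than bandwidth, but its tolerance is set by the width and does not grow with the dimension. All results concern exact minimizers, not the multidimensional scaling heuristic of [1].

A heuristic explains the two scales. Folding the band costs about $\lambda d$, and $r$ coordinated rows can gain $rd$ from a fold. Random outliers gain nothing on average, but their contribution fluctuates by $\sqrt m\,d$. This comparison follows the argument of Imry and Ma [9] for random magnets, made rigorous in that setting by Aizenman and Wehr [10]. Our proof of quasirandomness combines an approximate symmetry of the band with a coupling of the kind developed by Chatterjee [11].

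Section 2 treats full band matrices, Section 3 worst-case outliers, and Section 4 random outliers. Section 5 concludes. The longer technical proofs are in the Appendix.

## 2. Optimal permutations of full band matrices

Write $[d]=\{1,\dots,d\}$. A *pattern* is a symmetric $0$-$1$ matrix with unit diagonal, which we also view as a graph. A permutation $\pi$ moves row $v$ to position $\pi(v)$. The identity is $\iota$, and $\rho(v)=d+1-v$ is the reversal.

**Definition 2.1** (following [1]). For a pattern $\boldsymbol\Sigma$ and $x\in\mathbb R^d$, put
$$
D_v=\{u:\boldsymbol\Sigma_{uv}=1\},\qquad l_v(\boldsymbol\Sigma,x)=\max_{u\in D_v}|x(u)-x(v)|,\qquad H(\boldsymbol\Sigma,x)=\sum_{v=1}^d l_v(\boldsymbol\Sigma,x).
$$
A permutation is *optimal* if it minimizes $H(\boldsymbol\Sigma,\cdot)$ among permutations.

Relabeling the rows only relabels the optimal permutations, so we always take the true order to be $\iota$. The error of a permutation is
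$$
\operatorname{err}(\pi)=\min\{\|\pi-\iota\|_\infty,\ \|\pi-\rho\|_\infty\}.
$$

The full band matrix $\mathbf B_\lambda$ has ones exactly where $|u-v|\le\lambda$. Theorem 5.1 of [1] states that its band orderings are optimal. The converse is stated there for $\lfloor d/\lambda\rfloor>\lfloor (d-1)/(\lambda+1)\rfloor$ and conjectured otherwise. We obtain both directions from vertex isoperimetry, a tool used for bandwidth by Harper [12].

**Theorem 2.2.** *Let $1\le\lambda\le d-1$. A permutation is optimal for $\mathbf B_\lambda$ if and only if the reordered matrix equals $\mathbf B_\lambda$.*

*Proof.* The case $\lambda=d-1$ is trivial, so let $\lambda\le d-2$. For nonempty $U\subseteq[d]$, put $D(U)=\bigcup_{v\in U}D_v$. We claim that if $D(U)\ne[d]$, then
$$
|D(U)|\ge|U|+\lambda, \tag{1}
$$
with equality only if $U$ is an initial or a final segment of $[d]$.

Take $w\notin D(U)$. If $u$ is the last element of $U$ before $w$, then $u+1,\dots,u+\lambda$ precede $w$ and lie in $D(U)\setminus U$. The same reasoning applies on the other side of $w$. This gives (1). Equality forces $U$ to lie on one side, say the left, and then to equal $[u]$.

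Let $x_v^+=\max\pi(D_v)$ and $x_v^-=\min\pi(D_v)$, and let $x^\pm_{(i)}$ be these values sorted increasingly. Let $U_i$ consist of the first $i$ rows in the sorting of $x^+$. Then $|D(U_i)|\le x^+_{(i)}$, so (1) gives $x^+_{(i)}\ge\min(i+\lambda,d)$. Symmetrically, $x^-_{(i)}\le\max(i-\lambda,1)$. With $s=\max(\lfloor d/2\rfloor,d-\lambda)$,
$$
\begin{aligned}
H(\mathbf B_\lambda,\pi)&\ge\sum_{\pi(v)\le s}(x_v^+-\pi(v))+\sum_{\pi(v)>s}(\pi(v)-x_v^-)
\ge\sum_{i\le s}(x^+_{(i)}-i)+\sum_{i>s}(i-x^-_{(i)})\\
&\ge\sum_{i\le s}\min(\lambda,d-i)+\sum_{i>s}\min(\lambda,i-1)=H(\mathbf B_\lambda,\iota).
\end{aligned}
$$
Hence every band ordering is optimal.

Conversely, let $\pi$ be optimal. Then $x^+_{(i)}=i+\lambda$ for $1\le i\le d-\lambda-1$. For these $i$, the set $U_i$ attains equality in (1), and $\pi(D(U_i))=[i+\lambda]$. The $U_i$ are nested, so they are all initial or all final segments. Thus $\pi$ or $\pi\circ\rho$ fixes every $v\ge\lambda+2$. Since $\rho$ preserves $\mathbf B_\lambda$, we may assume that $\pi$ does.

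Now apply the same conclusion to the optimal permutation $\rho\circ\pi\circ\rho$. The second alternative is impossible, because $\rho\circ\pi$ sends $d$ to $1$. So $\pi$ also fixes every $v\le d-\lambda-1$. The remaining rows consist of ones, and permuting them leaves the matrix unchanged. ∎

## 3. Worst-case outliers

We now add ones symmetrically outside the band. A row is *contaminated* if it receives at least one new entry.

**Example 3.1.** The *folded order* lists the rows as $1,d,2,d-1,\dots$. It gives every entry of $\mathbf B_\lambda$ length at most $2\lambda$. If the single pair $\{1,d\}$ is added, every bandwidth minimizer therefore satisfies $|\pi(1)-\pi(d)|\le2\lambda$. Two contaminated rows thus break the $\ell_\infty$ criterion.

**Theorem 3.2.** *Let $\boldsymbol\Sigma$ be obtained from $\mathbf B_\lambda$ by contaminating $r$ rows.*

*i) If $r\le\lambda-1$, every optimal $\pi$ has $\operatorname{err}(\pi)\le C\lambda^4$, where $C$ is an absolute constant.*

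*ii) If $r\ge\lambda+1$ and $d>2r$, the outliers can be chosen so that every optimal $\pi$ has*
$$
\operatorname{err}(\pi)\ge\frac{r-\lambda}{2r}\,d-3r .
$$

An outlier acts in two ways. It pulls two rows together, and it hides the band entries in those rows from the criterion. The next lemma, proved in the Appendix, controls both effects.

**Lemma 3.3.** *Let $(a_i,b_i)\in[d]^2$ for $i=1,\dots,n$, where $n\le\lambda$, and let $R\subseteq\{a_1,\dots,a_n\}$. For a permutation $\pi$ and $\theta\ge1$, write $l_v=l_v(\mathbf B_\lambda,\pi)$ and $N=|\{v:l_v>\theta\}|$. Then, with an absolute constant $C_0\ge1$,*
$$
\sum_{v\notin R}l_v+\sum_{i=1}^n|\pi(a_i)-\pi(b_i)|\ \ge\ \lambda d+\sum_{i=1}^n|a_i-b_i|-C_0\lambda(\lambda\theta+N). \tag{2}
$$

*Proof of Theorem 3.2.* Let $\pi$ be optimal, and put $\Delta=\max_{a,b}\big(|a-b|-|\pi(a)-\pi(b)|\big)$. Then
$$
\Delta/2\le\operatorname{err}(\pi)\le2\Delta. \tag{3}
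$$
The first bound is the triangle inequality. For the second, reverse $\pi$ if necessary so that $\pi(1)<\pi(d)$. Then $\pi(1)\le1+\Delta$ and $\pi(d)\ge d-\Delta$. Comparing any $v$ with $1$ and with $d$ gives $|\pi(v)-v|\le2\Delta$.

Note also that all but at most $2\lambda$ rows have $2\lambda$ other neighbors in the band, and hence $l_v\ge\lambda$.

i) Let $R$ be the set of contaminated rows. For $v\in R$, let $j(v)$ be a neighbor of $v$ that is farthest in the true order. Comparing $\pi$ with $\iota$ gives
$$
\sum_{v\notin R}l_v+\sum_{v\in R}|\pi(v)-\pi(j(v))|\le\lambda(d-r)+\sum_{v\in R}|v-j(v)|. \tag{4}
$$
In particular, $\sum_{v\notin R}(l_v-\lambda)\le r\Delta$. For $\theta\ge2\lambda$ this yields $(N-r)\theta/2\le r\Delta+2\lambda^2$, so $N\le3\lambda+2\lambda\Delta/\theta$.

Apply Lemma 3.3 to the $r$ pairs $(v,j(v))$ together with one more pair that attains $\Delta$. Combining (2) and (4),
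$$
\Delta\le C_0\lambda(\lambda\theta+N)\le C_0\lambda^2(\theta+3)+\frac{2C_0\lambda^2}{\theta}\,\Delta .
$$
The choice $\theta=4C_0\lambda^2$ gives $\Delta=O(\lambda^4)$.

ii) Join row $d$ to rows $1,\dots,r-1$. The folded order has value at most $2\lambda d+2r^2$, whereas
$$
H(\boldsymbol\Sigma,\pi)\ge\lambda(d-2\lambda-r)+r(d-r-\Delta).
$$
Hence $r\Delta\ge(r-\lambda)d-6r^2$, and (3) completes the proof. ∎

## 4. Random outliers

### 4.1. The model and the threshold

Let the template $\mathbf B^*$ be either $\mathbf B_\lambda$ or the full block-tridiagonal pattern with block size $\lambda$. In the second case, $\lambda$ divides $d$. Both templates have ones wherever $|u-v|\le\lambda$ and zeros wherever $|u-v|>2\lambda$.

As in the simulations of [1], let $\mathbf B$ retain each off-diagonal pair of $\mathbf B^*$ independently with probability $p$.

Independently of $\mathbf B$, draw $M\sim\text{Poisson}(m)$ independent uniform points of $[d]^2$. These are the *outliers*. We view them as the edges of a multigraph $F$, and let $\boldsymbol\Sigma$ be the union of $\mathbf B$ and $F$. Equivalently, each off-diagonal pair is switched on independently with probability $1-e^{-2m/d^2}$.

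Throughout this section $d\to\infty$, the value $p\in(0,1]$ is fixed, and
$$
\lambda\to\infty,\qquad \lambda=o(d),\qquad m=o(d),\qquad \lambda/\log d\to\infty\ \text{ if }p<1. \tag{5}
$$
Constants may depend on $p$. We write w.h.p. for "with probability tending to one".

The *discrepancy* of a permutation is
$$
\operatorname{disc}(\pi)=\max_{I,J}\Big|\,|\pi(I)\cap J|-\frac{|I||J|}{d}\Big|,
$$
where $I$ and $J$ range over intervals of $[d]$. Following Cooper [13], permutations with discrepancy $o(d)$ are called *quasirandom*.

**Theorem 4.1.** *Assume (5).*

*i) If $m/\lambda^2\to0$, then w.h.p. every optimal permutation of $\boldsymbol\Sigma$ has $\operatorname{err}(\pi)=o(d)$.*

*ii) If $m/\lambda^2\to\infty$, then w.h.p. every optimal permutation of $\boldsymbol\Sigma$ has $\operatorname{disc}(\pi)=o(d)$.*

*Remark 1.* With $m=0$, part i) shows that the criterion is consistent for thinned band and block-tridiagonal matrices, which [1] examines by simulation. In part ii), only a vanishing fraction of the rows is contaminated. Nevertheless, the first tenth of the true order, say, is spread evenly over the whole packed matrix.

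### 4.2. Regular patterns

Put $s=1$ if $p=1$, and $s=\lceil3p^{-1}\log d\rceil$ otherwise. Thus $s=o(\lambda)$. Call $\mathbf B$ *regular* if it has two properties.

- **(R1)** Any two distinct rows with $|u-v|\le\lambda$ or $\mathbf B^*_{uv}=1$ have at least $p^2\lambda/2$ common neighbors in $\mathbf B$.
- **(R2)** If $|S|=|S'|=s$ and $\mathbf B^*$ is all ones on $S\times S'$, then $\mathbf B$ has a one in $S\times S'$.

The pattern $\mathbf B$ is regular w.h.p. The rows in (R1) have at least $\lambda-1$ other common neighbors in the template, so Chernoff's inequality and a union bound apply. Property (R2) is automatic for intersecting sets. It fails for some disjoint pair with probability at most $d^{2s}(1-p)^{s^2}\to0$.

In the lemmas below, $\mathbf B$ is an arbitrary fixed sequence of regular patterns. Their conclusions therefore also hold for the random $\mathbf B$.

Divide $[d]$ into consecutive *cells* of length $\lambda$, the last possibly shorter. For a cell $c$, put
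$$
\omega_c=\max\{|\pi(u)-\pi(v)|:u\in c,\ |u-v|\le2\lambda\},\qquad \Omega=\sum_c\omega_c .
$$
Every common neighbor $w$ of $u$ and $v$ has $l_w(\mathbf B,\pi)\ge|\pi(u)-\pi(v)|/2$. Splitting a step of length at most $2\lambda$ in two and using (R1), we obtain, for every $\pi$,
$$
\omega_c\le\frac C\lambda\sum_{\operatorname{dist}(w,c)\le3\lambda}l_w(\mathbf B,\pi),\qquad \Omega\le\frac C\lambda H(\mathbf B,\pi). \tag{6}
$$

### 4.3. Below the threshold

The first lemma says that the outliers add almost the same amount to the value of every permutation. The second says that nearly optimal permutations are close to the true order. Both are proved in the Appendix.

**Lemma 4.2.** *If $m=o(\lambda^2)$, there is a random number $\mu$ such that*
$$
\max_\pi\frac{|H(\boldsymbol\Sigma,\pi)-H(\mathbf B,\pi)-\mu|}{H(\mathbf B,\pi)}\to0\quad\text{in probability.}
$$

**Lemma 4.3.** *If $H(\mathbf B,\pi)\le(1+o(1))H(\mathbf B^*,\iota)$, then $\operatorname{err}(\pi)=o(d)$.*

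*Proof of Theorem 4.1 i).* By Lemma 4.2, w.h.p. every optimal $\pi$ satisfies
$$
(1-o(1))H(\mathbf B,\pi)\le(1+o(1))H(\mathbf B,\iota)\le(1+o(1))H(\mathbf B^*,\iota).
$$
Now apply Lemma 4.3. ∎

### 4.4. Above the threshold

For intervals $I,I'$, let $\kappa_{I,I'}(\pi)$ be the mean of $|\pi(u)-\pi(v)|/d$ over $I\times I'$. With $G_I(t)=|\{u\in I:\pi(u)\le t\}|/|I|$, we have
$$
\kappa_{I,I'}(\pi)=\frac1d\sum_{t=1}^d\Big[G_I(t)\big(1-G_{I'}(t)\big)+G_{I'}(t)\big(1-G_I(t)\big)\Big]. \tag{7}
$$
If both distribution functions are close to $t/d$, this is close to $1/3$. The next lemma, proved in the Appendix, shows that nearly optimal permutations agree on this statistic.

**Lemma 4.4.** *Let $m/\lambda^2\to\infty$, fix $\varepsilon,K>0$, and let $|I|,|I'|\ge\varepsilon d$. Let $\mathcal A,\mathcal A'$ be nonrandom sets of permutations such that, for some $\kappa_0$, we have $\kappa_{I,I'}\ge\kappa_0+\varepsilon$ on $\mathcal A$ and $\kappa_{I,I'}\le\kappa_0$ on $\mathcal A'$. Then w.h.p. at most one of the two sets contains a permutation with*
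$$
H(\boldsymbol\Sigma,\pi)\le\min H(\boldsymbol\Sigma,\cdot)+K\lambda d .
$$

It is therefore enough to find one nearly optimal permutation with $\kappa_{I,I'}$ close to $1/3$. We obtain it by cutting the band into exchangeable segments.

*Proof of Theorem 4.1 ii).* Fix $\varepsilon>0$, intervals with $|I|,|I'|\ge\varepsilon d$, and a large integer $L$. Write $\kappa=\kappa_{I,I'}$. Cut $[d]$ into $L$ consecutive segments of length $\lambda\lfloor d/(L\lambda)\rfloor$, followed by a remainder of length $o(d)$. Delete the entries of $\mathbf B$ that join different parts, keep all outliers, and call the result $\boldsymbol\Sigma^\circ$. At most $4L\lambda$ rows change, so for every $\pi$,
$$
0\le H(\boldsymbol\Sigma,\pi)-H(\boldsymbol\Sigma^\circ,\pi)\le4L\lambda d .
$$
Choose $\pi^\circ$ uniformly among the optimal permutations of $\boldsymbol\Sigma^\circ$. Its value for $\boldsymbol\Sigma$ is within $4L\lambda d$ of the minimum.

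Let $\sigma$ permute the $L$ segments by translations, uniformly at random and independently of everything else. The law of $\boldsymbol\Sigma^\circ$, with the thinning random as well, is invariant under every such relabeling. Hence $\pi^\circ\circ\sigma$ has the same law as $\pi^\circ$.

Condition on $\pi^\circ$ and consider $G_I(t)$ for $\pi^\circ\circ\sigma$. Up to an error $O(1/(\varepsilon L))+o(1)$, it is the mean of at least $\varepsilon L-3$ numbers sampled without replacement from $L$ numbers in $[0,1]$. These $L$ numbers have mean $t/d+o(1)$. Thus
$$
\mathbb E|G_I(t)-t/d|\le C_\varepsilon L^{-1/2}+o(1)
$$
uniformly in $t$, and likewise for $I'$. By (7) and Markov's inequality,
$$
\mathbb P\big(|\kappa(\pi^\circ)-\tfrac13|>\varepsilon\big)\le C'_\varepsilon L^{-1/2}+o(1). \tag{8}
$$

Apply Lemma 4.4 with $K=4L$ to the sets $\{\kappa\ge\frac13+2\varepsilon\}$ and $\{\kappa\le\frac13+\varepsilon\}$. Apply it again to $\{\kappa\ge\frac13-\varepsilon\}$ and $\{\kappa\le\frac13-2\varepsilon\}$. Outside the event in (8) and an event of probability $o(1)$, every optimal $\pi$ then has $|\kappa(\pi)-\frac13|<2\varepsilon$. Letting $L\to\infty$ and then $\varepsilon\to0$ shows that $\kappa_{I,I'}(\pi)\to\frac13$ in probability, uniformly over optimal $\pi$.

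Finally, (7) gives
$$
2\kappa_{I,[d]}-\kappa_{I,I}-\kappa_{[d],[d]}=\frac2d\sum_{t=1}^d\big(G_I(t)-t/d\big)^2 .
$$
The left side tends to zero. Since $G_I$ is monotone, $\max_t|G_I(t)-t/d|\to0$. Apply this to $I=[\lfloor\alpha d\rfloor]$ for $\alpha$ in an arbitrarily fine finite grid. Taking differences of initial intervals yields $\operatorname{disc}(\pi)=o(d)$. ∎

### 4.5. Filtering before packing

The loss of the order is caused by the criterion, and it can be avoided by counting common neighbors first, a device also used in [6].

**Proposition 4.5.** *Assume (5) and $\lambda/\log d\to\infty$. Delete each off-diagonal entry of $\boldsymbol\Sigma$ whose two rows have fewer than $p^2\lambda/2$ common neighbors in $\boldsymbol\Sigma$. Then w.h.p. every optimal permutation of the remaining pattern has error $o(d)$.*

*Proof.* By (R1), no entry of $\mathbf B$ is deleted. W.h.p. no row meets more than $\log d$ outliers. The ends of an outlier of length greater than $4\lambda$ then have $O(\log d)$ common neighbors, so this outlier is deleted.

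The expected number of shorter outliers is $O(m\lambda/d)=o(\lambda)$. W.h.p. they add $o(\lambda^2)$ to the value of $\iota$. Every optimal $\pi$ thus has $H(\mathbf B,\pi)\le(1+o(1))H(\mathbf B^*,\iota)$, and Lemma 4.3 applies. ∎

## 5. Conclusions

In the models studied here, the robustness of $\ell_1$ packing is governed by the width of the structure. For full band matrices, the worst-case breakdown point is $\lambda$ or $\lambda+1$ contaminated rows. Under (5), random outliers cause a transition from recovery to quasirandomness at the scale $\lambda^2$. In long, narrow matrices even a very low contamination rate can exceed this scale, which supports removing outliers before the final packing.

We have not decided the case $r=\lambda$, and the bound $C\lambda^4$ is probably not sharp. For random outliers, the window $m\asymp\lambda^2$, bounded $\lambda$, and $m$ of order $d$ or larger remain open.

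## Appendix A. Additional technical results

The proof of Lemma 3.3 uses the following routing fact.

**Lemma A.1.** *Let $n\le\lambda$, and let $s_1,\dots,s_n<f$ be elements of $[d]$, with repetitions allowed. There are increasing paths in $\mathbf B_\lambda$, one from each $s_i$ to $f$, whose interiors are pairwise disjoint and contain no $s_j$.*

*Proof.* Keep the paths in a queue and scan $v=\min_i s_i,\dots,f-1$. If paths start at $v$, append them to the queue. Otherwise, extend the front path to $v$ and move it to the back. At the end, extend all paths to $f$.

While a given path waits, each scanned index starts or extends another path, which then stays behind the given one. This happens at most $n-1$ times, so every step has size at most $n\le\lambda$. ∎

*Proof of Lemma 3.3.* Call the pairs $(a_i,b_i)$ *chords*, and call a row *flat* if $l_v\le\theta$. The *length* of a walk is the sum of $|\pi(u)-\pi(v)|$ over its steps. We construct walks whose total length can be compared with both sides of (2).

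*Step 1: pieces and zones.* Deleting the chord ends splits $[d]$ into at most $2\lambda+1$ intervals. In each interval that has a flat row, the rows from its first to its last flat row form a *piece*. The intervals before, between and after the pieces are *zones*. Zones contain only chord ends and non-flat rows, so their total size is at most $N+2\lambda$.

A chord is *long* if its ends lie in different zones, and *short* otherwise. Let $n_P$ be the number of chords passing over the piece $P$. Then
$$
\sum_P(\lambda+n_P)|P|\ge\lambda d+\sum_i|a_i-b_i|-2\lambda(N+2\lambda). \tag{9}
$$

*Step 2: paths.* In each piece, Lemma A.1 gives $\lambda$ paths from its first row to its last row with disjoint interiors. These paths are trivial if the piece is a single row.

Consider a zone that contains $c$ right ends and $c'$ left ends of long chords, and over which $q$ chords pass. If $c+c'+q=0$, do nothing. Otherwise, sort the $c+c'$ ends by index. Choose $z$ in the zone so that the first $c$ ends are at most $z$ and the others are at least $z$.

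If $c'+q>0$, use Lemma A.1 to route the following starts to the first row of the next piece:

- the last $c'$ ends;
- $q$ copies of $z$;
- the ends $a_i\ge z$ of short chords in this zone.

There are at most $n$ starts. If $c+q>0$, route symmetrically to the last row of the previous piece. The starts are now the first $c$ ends, $q$ copies of $z$, and the ends $a_i<z$ of short chords in this zone.

Discard the paths that start at ends of short chords. Join the paths from the copies of $z$ in pairs, obtaining $q$ walks across the zone.

There are $O(\lambda^2)$ paths in all, and each ends at a flat row. Their interiors are pairwise disjoint. The interiors also avoid $R$, because every row of $R$ on the relevant side of $z$ was a start. Charge each step to the row that it enters. The total length of the paths and the long chords is then at most the left side of (2) plus $O(\lambda^2\theta)$.

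*Step 3: closed walks.* Give each long chord a *track*. This is a walk across all pieces and zones strictly between the zones of its ends. It uses one path in each piece and one crossing walk in each zone, and different chords use different ones. Also *extend* each long chord by the two paths that start at its ends.

In each zone, the number of right ends routed to the right equals the number of left ends routed to the left. Pair these ends. The pairing arranges the long chords into maximal chains $e_1,\dots,e_h$, in which $e_{i+1}$ starts in the zone where $e_i$ ends. No piece lies under two chords of one chain.

Let $f_i$ and $f_i'$ be the left and right ends of the track of $e_i$. The extended chord $e_i$ begins at $f_1$ if $i=1$, and at $f'_{i-1}$ otherwise. It finishes at $f'_h$ if $i=h$, and at $f_{i+1}$ otherwise. Thus each track end is met by exactly one extended chord. The tracks and extended chords therefore form at most $n$ closed walks, none of which crosses a piece twice.

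*Step 4: counting.* Suppose that a walk crosses the pieces of a family $\mathcal S$. Each flat row of these pieces is equal or adjacent to a row of the walk. Its position is therefore within $\theta$ of a position visited by the walk. Distinct rows have distinct positions, so the positions of the walk span a distance of at least
$$
\sum_{P\in\mathcal S}(|P|-N_P)-2\theta-1,
$$
where $N_P$ counts the non-flat rows of $P$. The length of a walk is at least its span, and that of a closed walk is at least twice its span.

Apply this to the closed walks and to the $\lambda-n_P$ unused paths in each piece. Their total length is at least
$$
\sum_P\big(2n_P+(\lambda-n_P)\big)|P|-O(\lambda N+\lambda^2\theta).
$$
Together with Step 2 and (9), this proves (2). ∎

The next proof uses two standard inequalities [14]. Here the $\gamma_i$ are independent standard normal variables.

- *Symmetrization.* For independent bounded processes $\psi_i$, independent of the $\gamma_i$,
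$$\mathbb E\sup_g\Big|\sum_i\big(\psi_i(g)-\mathbb E\psi_i(g)\big)\Big|\le C\,\mathbb E\sup_g\Big|\sum_i\gamma_i\psi_i(g)\Big|.$$
- *Sudakov–Fernique.* If centered Gaussian processes satisfy $\mathbb E(A_g-A_{g'})^2\le\mathbb E(A'_g-A'_{g'})^2$ for all $g,g'$, then $\mathbb E\sup A\le\mathbb E\sup A'$.

*Proof of Lemma 4.2.* We apply Definition 2.1 to multigraphs as well. For all $x,y\in\mathbb R^d$,
$$
|H(F,x)-H(F,y)|\le2\sum_v\deg_F(v)\,|x(v)-y(v)|. \tag{10}
$$

*Step 1: smoothing.* The number of outliers that meet a given cell is Poisson with mean at most $\nu=2m\lambda/d=o(\lambda)$. Fix $\varepsilon>0$ and put $j=\lceil\varepsilon\lambda\rceil$. Some cell meets more than $j$ outliers with probability at most
$$
\frac{2d}{\lambda}\,\frac{\nu^{j+1}}{(j+1)!}\le4m\Big(\frac{e\nu}{j}\Big)^j\to0,
$$
since $m\le\lambda^2$ for large $d$. Hence the largest number $r^*$ of outlier ends in a cell is $o_P(\lambda)$.

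Let $\bar\pi$ be constant on each cell and agree with $\pi$ at the first row of the cell. Its total variation is at most $\Omega$. For $v$ in a cell $c$, both $|\pi(v)-\bar\pi(v)|$ and $l_v(\mathbf B,\pi)$ are at most $\omega_c$. Since $l_v(\boldsymbol\Sigma,\pi)=\max\{l_v(\mathbf B,\pi),l_v(F,\pi)\}$, inequality (10) gives
$$
|H(\boldsymbol\Sigma,\pi)-H(\mathbf B,\pi)-H(F,\bar\pi)|\le3r^*\Omega. \tag{11}
$$

*Step 2: a uniform deviation bound.* Let $\Gamma$ have the law of $F$, and let $X_1,\dots,X_d$ be independent uniform variables on $[0,1]$, independent of $\Gamma$. For a step function $g$, put
$$
\Phi(g)=H\big(\Gamma,(g(X_v))_v\big),\qquad\bar\Phi(g)=\mathbb E[\Phi(g)\mid\Gamma].
$$
Let $Z$ be the supremum of $|\Phi(g)-\bar\Phi(g)|$ over $g$ of total variation at most one. Adding a constant to $g$ changes nothing, so we may require $g(0)=0$. We claim that $\mathbb EZ\le C\sqrt m$.

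Condition on $\Gamma$. Then $\Phi=\sum_Q\psi_Q$ is a sum of independent processes, one for each component $Q$ with $e_Q\ge1$ edges. Each $\psi_Q$ vanishes at $g=0$. By (10), it is a $4e_Q$-Lipschitz function of $(g(X_v))_{v\in Q}$ in the Euclidean norm. Symmetrization, followed by Sudakov–Fernique for fixed $X$, gives
$$
\mathbb E[Z\mid\Gamma]\le C\,\mathbb E\Big[\sup_g\sum_Q\sum_{v\in Q}e_Q\gamma_vg(X_v)\ \Big|\ \Gamma\Big].
$$
Removing the absolute value costs only a factor of two, because $g=0$ is allowed.

Order the vertices by decreasing $X_v$. Summation by parts bounds the supremum by the largest absolute partial sum of the variables $e_Q\gamma_v$. Doob's inequality and $|Q|\le2e_Q$ now give
$$
\mathbb E[Z\mid\Gamma]\le C\Big(\sum_Qe_Q^3\Big)^{1/2}.
$$

By the Mecke formula for Poisson processes, $\mathbb E\sum_Qe_Q^3$ equals $m$ times the second moment of the number of edges in the component of one added uniform edge. This number is dominated by the total size of a branching process with Poisson offspring of mean $4m/d=o(1)$. Its second moment is bounded, which proves the claim.

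*Step 3: the mean.* Let $T(t)=\max\{1,|\{v:X_v\le t\}|\}$. The map $v\mapsto T(X_v)$ is a uniform permutation, so we may take $F$ to be the image of $\Gamma$ under it. Put $g=\bar\pi\circ T$. Then $H(F,\bar\pi)=\Phi(g)$, and $g$ has total variation at most $\Omega$. By homogeneity, $|\Phi(g)-\bar\Phi(g)|\le Z\Omega$.

Let $g_1(t)=\pi(\lceil dt\rceil)$. Since $g_1(X_v)$ is uniform on $[d]$, the number $\mu=\bar\Phi(g_1)$ does not depend on $\pi$.

The functions $g$ and $\bar\pi(\lceil dt\rceil)$ have the same jumps, located at the order statistics $X_{(i+1)}$ and at the points $i/d$, respectively. We have $\max_i|X_{(i+1)}-i/d|=O_P(d^{-1/2})$. Hence, by (10),
$$
|\bar\Phi(g)-\mu|\le4M\|g-g_1\|_{L^1}\le4M\big(O_P(d^{-1/2})+\lambda/d\big)\Omega .
$$

Together with (11), this shows that, simultaneously for all $\pi$,
$$
|H(\boldsymbol\Sigma,\pi)-H(\mathbf B,\pi)-\mu|\le\big(3r^*+O_P(\sqrt m+m\lambda/d)\big)\Omega=o_P(\lambda)\,\Omega .
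$$
The second bound in (6) completes the proof. ∎

*Proof of Lemma 4.3.* For the block-tridiagonal template, put $a=\lambda$ and $w=1$. For the band template, choose integers $w\to\infty$ with $ws=o(\lambda)$, and put $a=\lfloor\lambda/(w+1)\rfloor$. Divide $[d]$ into consecutive blocks of size $a$, ignoring an incomplete last block.

In both cases $s=o(a)$ and $aw\sim\lambda$. Blocks whose indices differ by at most $w$ are completely joined in $\mathbf B^*$. Moreover, $H(\mathbf B^*,\iota)$ is at most $\lambda d$ for the band template and at most $\frac74\lambda d$ for the block template. The hypothesis therefore gives
$$
H(\mathbf B,\pi)\le(1+o(1))(w+\tfrac34)ad. \tag{12}
$$

Let $z_b$ be a median of $\pi$ on block $b$. Call $b$ *interior* if the blocks $b-w,\dots,b+w$ all exist. For such $b$, let $\alpha_b$ and $\beta_b$ be the $s$-th smallest and the $s$-th largest position in their union. Put
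$$
\tau_b=\max\{2wa,\ |z_{b+w}-z_{b-w}|\}.
$$
Positions are distinct integers, so $\beta_b-\alpha_b\ge\tau_b+a-2s$.

By (R2), all but at most $2s$ rows $v$ of block $b$ have a neighbor at a position at most $\alpha_b$ and a neighbor at a position at least $\beta_b$. For these rows,
$$
l_v(\mathbf B,\pi)\ge\frac{\beta_b-\alpha_b}2+\Big|\pi(v)-\frac{\alpha_b+\beta_b}2\Big| .
$$
The distances of $n$ distinct integers from any point add up to at least $\lfloor n^2/4\rfloor$. Hence, uniformly in interior $b$,
$$
\sum_{v\in\text{block }b}l_v(\mathbf B,\pi)\ge(1-o(1))\Big(\frac{a\tau_b}2+\frac{3a^2}4\Big)\ge(1-o(1))(w+\tfrac34)a^2. \tag{13}
$$

There are $(1-o(1))d/a$ interior blocks. Comparing (12) with (13) has two consequences.

First, any $O(\lambda)$ consecutive rows contribute only $o(\lambda d)$ to $H(\mathbf B,\pi)$. By (6), $\max_c\omega_c=o(d)$.

Second, $\sum_b\tau_b\le(2+o(1))wd$. Some residue class of $b$ modulo $2w$ therefore has $\sum\tau_b\le d+o(d)$. The medians $z_{b\pm w}$ of this class form a sequence of total variation at most $d+o(d)$.

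Every row lies within $O(\lambda)$ of a block of this sequence, so its position is within $o(d)$ of that block's median. In particular, the sequence has range $d-o(d)$. After reversing positions if necessary, its minimum precedes its maximum. Its total downward variation is then $o(d)$.

It follows that $\pi(u)\le\pi(v)+o(d)$ for all $u\le v$. Counting the rows before and after $v$ gives $\pi(v)=v+o(d)$, uniformly in $v$. ∎

*Proof of Lemma 4.4.* Write $\kappa=\kappa_{I,I'}$ and $\mathcal P=\{\pi:H(\mathbf B,\pi)\le5md\}$. W.h.p. $M\le2m$, so $H(\boldsymbol\Sigma,\iota)\le2\lambda d+4md$. All permutations within $K\lambda d$ of the minimum then lie in $\mathcal P$. We may thus assume that $\mathcal A$ and $\mathcal A'$ are nonempty subsets of $\mathcal P$.

Call an outlier $e=(u,v)$ *isolated* if $u\ne v$ and no other outlier meets $u$ or $v$. For isolated $e$, put
$$
\xi_e(\pi)=2|\pi(u)-\pi(v)|-l_u(\mathbf B,\pi)-l_v(\mathbf B,\pi),
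$$
and put $\xi_e(\pi)=0$ otherwise. Then $|\xi_e|\le2d$. Deleting a set of outliers lowers $H(\boldsymbol\Sigma,\pi)$ by at least the sum of their $\xi_e(\pi)$. Adding an outlier $(u,v)$ raises it by at most $2|\pi(u)-\pi(v)|$.

*Step 1: a uniform law of large numbers.* Let $\bar\xi(\pi)$ be the mean of $\xi_e(\pi)$ over the outliers in $I\times I'$. We claim that w.h.p.
$$
\max_{\pi\in\mathcal P}|\bar\xi(\pi)-2d\kappa(\pi)|=o(d). \tag{14}
$$

By (5), we can choose $n$ with $m/\lambda=o(n)$ and $n=o(\min\{m,d/\lambda\})$. Merge consecutive cells into $n$ groups of $(1+o(1))d/n$ rows each. There are $4^n=e^{o(m)}$ pairs $S,S'$ of unions of groups. By Chernoff's inequality, w.h.p. for all of them the number of outliers in $(S\cap I)\times(S'\cap I')$ equals
$$
m\,|S\cap I|\,|S'\cap I'|/d^2+o(m). \tag{15}
$$
The expected number of non-isolated outliers is $O(m^2/d)=o(m)$, so w.h.p. there are $o(m)$ of them.

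Let $\pi\in\mathcal P$. By (6), $\Omega\le Cmd/\lambda\le\eta^2nd$ for some $\eta\to0$ that does not depend on $\pi$. Call a group *bad* if its $\omega_c$ add up to more than $\eta d$. There are at most $\eta n$ bad groups. By (15), only $o(m)$ outliers in $I\times I'$ meet them.

Let $\tilde\pi$ be constant on each group and agree with $\pi$ at its first row. On the groups that are not bad, both $|\pi(v)-\tilde\pi(v)|$ and $l_v(\mathbf B,\pi)$ are at most $\eta d$. Up to an error $o(d)$, it thus remains to compare two means of $|\tilde\pi(u)-\tilde\pi(v)|$: one over the outliers in $I\times I'$, and one over all of $I\times I'$.

With $S_t=\{v:\tilde\pi(v)\le t\}$, this function is the sum over $t<d$ of the indicators of $S_t\times S_t^c$ and $S_t^c\times S_t$. Each $S_t$ is a union of groups. By (15), the two means differ by $o(d)$. This proves (14).

*Step 2: adding a few outliers.* Choose integers $j$ with $\lambda=o(j)$ and $j=o(\sqrt m)$. Let $F^+$ consist of $F$ and $j$ further independent uniform points of $I\times I'$.

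The laws of the multisets $F$ and $F^+$ differ only through the number of points in $I\times I'$. For $F$, this number is Poisson with mean at least $\varepsilon^2m$. For $F^+$, it is shifted by $j$. The total variation distance between the two laws is therefore $O(j/\sqrt m)=o(1)$. In particular, (14) holds w.h.p. for $F^+$.

Let $E(F)$ and $E'(F)$ be the minima of $H(\boldsymbol\Sigma,\cdot)$ over $\mathcal A$ and $\mathcal A'$, respectively. Break ties by a fixed rule. The minimizer for $E'(F)$ is independent of the new points, so Chebyshev's inequality gives, w.h.p.,
$$
E'(F^+)\le E'(F)+2jd(\kappa_0+o(1)).
$$

Given $F^+$, the new points form a uniform $j$-subset of its points in $I\times I'$. Delete them while keeping the minimizer for $E(F^+)$ fixed. Chebyshev's inequality for sampling without replacement, together with (14), gives w.h.p.
$$
E(F)\le E(F^+)-2jd(\kappa_0+\varepsilon-o(1)).
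$$

Put $Y=E-E'$. Since $\lambda=o(j)$, the last two bounds show that $Y(F^+)>Y(F)+2K\lambda d$ w.h.p. Consequently,
$$
\mathbb P\big(Y(F)\ge-K\lambda d\big)\le\mathbb P\big(Y(F^+)>K\lambda d\big)+o(1)=\mathbb P\big(Y(F)>K\lambda d\big)+o(1).
$$
Hence $\mathbb P(|Y(F)|\le K\lambda d)\to0$. If both sets contain a permutation within $K\lambda d$ of the minimum, then $|Y(F)|\le K\lambda d$. This proves the lemma. ∎
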